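\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Sharp Hole-Filling Thresholds for Sparsity-Inducing Regularizers in Low-Rank Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex regularizers are used in low-tubal-rank tensor completion because they are less biased than the tensor nuclear norm. However, their solvers aim at stationary points, and it is unclear how the bias should decay for such a point to be the true tensor. We answer this question for masks that leave some horizontal and lateral slices intact and are otherwise arbitrary. For every nondecreasing, concave and continuously differentiable regularizer with a finite positive slope at the origin, we derive a sharp threshold on a condition number $\kappa$ of the intact slices. Below it, the true tensor is the only stationary point once the thresholding parameter is small. Above it, even a constant image has spurious stationary points. The threshold is infinite if and only if the bias decays like $1/x$, up to a slowly varying factor. This holds for the Cauchy-generated regularizer and fails for the $\ell_p$- and Welsch-generated ones. The resulting guarantee needs no incoherence, and we show that the intact slices cannot be dispensed with. For a rectangular hole, the alternating direction method of multipliers with the Cauchy-generated regularizer and a penalty growth factor close to one is proved to converge linearly to the true tensor whenever $\kappa$ is finite.
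\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ow}-rank tensor completion (LRTC) estimates the unobserved entries of a multiway array from the observed ones. In many applications these entries are not scattered at random. An occluding object removes a region from an image or a video, merged studies leave a block of measurements empty~\cite{CCZ}, and staggered treatment hides a staircase of outcomes in panel data~\cite{Athey}.

A common model for such data is low rank with respect to the tensor singular value decomposition~\cite{KM}. Its convex surrogate is the tensor nuclear norm (TNN)~\cite{ZA,Lu}, whose thresholding function lowers all large singular values by the same amount. Many nonconvex regularizers have been designed to reduce this bias~\cite{FL,FHB,Chartrand}. Wang, So and Zoubir~\cite{WSZ} give a framework that generates them with closed-form thresholding functions. Their three examples come from the $\ell_p$, Welsch and Cauchy functions, and the biases decay like $x^{p-1}$, like a Gaussian and like $1/x$, respectively. The resulting models are solved by the alternating direction method of multipliers (ADMM).

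The convergence theorem in~\cite{WSZ} concerns Karush-Kuhn-Tucker (KKT) points, and the regularizers are compared by experiment. Two questions therefore remain. When is a KKT point the true tensor? And which regularizer should be chosen? If bias were the only issue, the fastest decay would be the best.

We settle both questions for masks that leave a frame of intact slices, in the regime of a small thresholding parameter. The quality of a regularizer turns out not to be monotone in its bias, and the best decay rate is $1/x$. Our contributions are as follows:
\begin{itemize}
\item[(i)] We attach an explicit number $\tau$ to every admissible regularizer. If the condition number $\kappa$ of the frame is below $1+\tau^2$, then the true tensor is the only KKT point, whatever its rank and whatever the shape of the hole. The constant $1+\tau^2$ cannot be increased.
\item[(ii)] We prove that $\tau=\infty$ exactly when the bias is $1/x$ times a slowly varying function. On staircase masks, such a regularizer succeeds whenever rank minimization does. In contrast, $\tau=1$ for the TNN, $\tau$ is finite for the $\ell_p$-generated regularizers, and $\tau=0$ for the Welsch-generated one.
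\item[(iii)] We show that the frame is necessary. If a mask is shared by all frontal slices and has no intact row or no intact column, then the Cauchy-generated model has a spurious local minimizer for some positive tensor of rank one.
\item[(iv)] For a rectangular hole, we analyze the iteration of~\cite{WSZ} itself, with a penalty growth factor close to one. Its Cauchy version recovers every tensor with $\kappa<\infty$ and is stable under perturbations. Its $\ell_p$ version succeeds below the threshold in (i) and can fail above it.
\end{itemize}

Section~\ref{sec:pre} collects notations, definitions and earlier results. The threshold is presented in Section~\ref{sec:thr}, and the algorithm is analyzed in Section~\ref{sec:alg}. Section~\ref{sec:ex} evaluates the threshold in examples, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

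\subsection{Notations}
Calligraphic letters denote tensors in $\mathbb{R}^{n_1\times n_2\times n_3}$. The same letter in italics denotes the block circulant matrix of the tensor, so that $M=\mathrm{bcirc}(\cM)$. The singular values of $M$ are those of all frontal slices of $\cM$ in the Fourier domain, and $\langle\cG,\cM\rangle=\langle G,M\rangle/n_3$~\cite{KM,Lu}. We call $\operatorname{rank}M$ the total rank of $\cM$. It is at most $m=n_3\min\{n_1,n_2\}$. The spectral norm is $\|\cM\|=\|M\|$, and $M^+$ is the pseudoinverse. We write $M=\sum_i\sigma_iu_iv_i^T$ for a compact singular value decomposition (SVD), with $\sigma_1\ge\sigma_2\ge\cdots$.

The unknown tensor is $\cX\neq0$. It has compact SVD $X=U\Sigma V^T$, total rank $r$, and smallest nonzero singular value $s$. The set of observed positions is $\Omega$, and $\cM_\Omega$ is $\cM$ with all other entries set to zero.

\subsection{Preliminary Definitions}

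\begin{definition}[Admissible regularizer]
A function $\varphi(y)=\int_0^yb(z)\,dz$ is admissible if $b:[0,\infty)\to[0,1]$ is continuous and nonincreasing with $b(0)=1$. We put $\psi(y)=yb(y)$.
\end{definition}

For a thresholding parameter $\lambda>0$, the LRTC model is
\begin{equation}\label{model}
\min_{\cM}F_\lambda(\cM)=\frac{\lambda}{n_3}\sum_i\varphi\Big(\frac{\sigma_i}{\lambda}\Big),\quad\text{s.t. }\cM_\Omega=\cX_\Omega .
\end{equation}
The objective is the TNN minus a convex, continuously differentiable function, so the usual notions of subdifferential coincide. By~\cite{Lewis}, $\cG\in\partial F_\lambda(\cM)$ if and only if
\begin{equation}\label{subgrad}
G=\sum_ib(\sigma_i/\lambda)\,u_iv_i^T+W,
\end{equation}
where $M^TW=0$, $WM^T=0$ and $\|W\|\le1$. In particular, $\|G\|\le1$.

\begin{definition}[KKT point]
A feasible $\cM$ is a KKT point of (\ref{model}) if some $\cG\in\partial F_\lambda(\cM)$ vanishes outside $\Omega$.
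\end{definition}

\begin{definition}[Frame]
Let $I$ and $J$ index the horizontal and lateral slices that have no missing entry. These slices form the frame. Let $U_I$ and $V_J$ consist of the rows of $U$ and $V$ that belong to them. The condition number of the frame is
\begin{equation}
\kappa=\frac{1}{\sigma_{\min}(U_I)\,\sigma_{\min}(V_J)},
\end{equation}
with $\kappa=\infty$ unless both matrices have rank $r$.
\end{definition}

Thus $\kappa<\infty$ only says that $\cX(I,J,:)$ has the same total rank as $\cX$. It puts no bound on the coherence of $\cX$.

A mask is \emph{tubal} if it is the same in all frontal slices. A tubal mask is a \emph{staircase} if the observed sets of its columns are nested. It has a \emph{rectangular hole} if every entry outside the frame is missing. The \emph{flat example} is the $n\times n\times n_3$ tensor of ones with a square hole of side $\alpha n$, where $0<\alpha<1$. It has $\kappa=1/(1-\alpha)$.

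A positive function $\psi$ is \emph{regularly varying} with index $q$ if $\psi(cy)/\psi(y)\to c^q$ as $y\to\infty$ for every $c>0$. It is \emph{slowly varying} if $q=0$~\cite{BGT}.

\subsection{Related Works}

\subsubsection{Regularizers Generated by Half-Quadratic Optimization}
For $\lambda=1$, the framework of~\cite{WSZ} starts from a loss $\phi$ that is quadratic on $[0,1]$ and concave beyond. The thresholding function $P$ vanishes on $[0,1]$ and equals $x-\phi'(x)$ for $x\ge1$. The regularizer is determined by
\begin{equation}\label{bias}
b(P(x))=x-P(x)=\phi'(x),\qquad x\ge1 .
\end{equation}
Hence $b(y)$ is the bias incurred when the output is $y$, and $\varphi$ is admissible whenever $\phi$ is nondecreasing. With the parameters recommended in~\cite{WSZ}, the hybrid ordinary-$\ell_p$ (HOP), ordinary-Welsch (HOW) and ordinary-Cauchy (HOC) losses have
\begin{equation}\label{three}
\phi'(x)=x^{p-1},\qquad xe^{(1-x^2)/2},\qquad \frac{2x}{1+x^2},
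\end{equation}
respectively, where $0<p\le1$. The first gives the $p$-shrinkage of Chartrand~\cite{Chartrand}, and $p=1$ gives the TNN.

\subsubsection{Recovery Guarantees}
The TNN recovers incoherent tensors from random entries~\cite{Lu}. For incoherent matrices, the optimal sampling order has recently been attained by the nuclear norm~\cite{Hariri1,Yan} and by a nonconvex iteration~\cite{Hariri2}. Kelner \emph{et al.}~\cite{Kelner} recover most rows and columns without incoherence. All of these results use random masks. For concave spectral regularizers, null space conditions describe the global minimizers~\cite{YS,Foucart}. Guarantees for stationary points rest on restricted isometry or restricted convexity~\cite{LW,CGO}. These properties fail in our setting, because a hole can contain a low-rank tensor.

\subsubsection{Completion of a Missing Block}
When $\kappa<\infty$ and there is no noise, $\cX$ can be computed from its frame by the skeleton formula~\cite{GTZ,KW}. Our question is different: it asks which general-purpose regularizers find $\cX$. Cai, Cai and Zhang~\cite{CCZ} observe that nuclear norm minimization is unsuited to a missing block, and they design a dedicated estimator with optimal error rates. Usevich and Comon~\cite{UC} give conditions under which the nuclear norm fills the missing corner of a Hankel matrix.

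The closest positive fact that we know concerns the smooth form $\log\det(\lambda^2\Id+MM^T)$ of the log-det heuristic~\cite{FHB}. For a rectangular hole, a Schur complement reduces its minimization to ridge regression, as in the classical factorization for monotone missing data~\cite{Anderson}. That computation is tied to the determinant and to the shape of the hole. Our argument starts instead from the identity $HM^+H=H$ for a rank-additive decomposition $M=X+H$~\cite{MS}, and turns it into a moment problem that can be solved for every regularizer.

\section{Recovery Threshold of Sparsity-Inducing Regularizers}\label{sec:thr}

The threshold can be guessed from a $2\times2$ matrix whose $(2,2)$ entry is missing. Let $\lambda=1$, $x>y>0$ and $b(x)>0$. With $g_1=(\cos\theta,\sin\theta)^T$ and $g_2=(-\sin\theta,\cos\theta)^T$, put
\begin{equation}\label{Ctheta}
C=xg_1g_1^T-yg_2g_2^T .
\end{equation}
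By (\ref{subgrad}), the gradient at $C$ has the $(2,2)$ entry
\begin{equation}\label{G22}
b(x)\sin^2\theta-b(y)\cos^2\theta .
\end{equation}
This vanishes at the angle $\theta_0\in[\pi/4,\pi/2)$ with $\tan^2\theta_0=b(y)/b(x)$. At that angle $C$ is a KKT point of rank two, and
\begin{equation}\label{Centries}
C_{11}=\frac{\psi(x)-\psi(y)}{b(x)+b(y)},\quad
C_{12}=\frac{(x+y)\sqrt{b(x)b(y)}}{b(x)+b(y)} .
\end{equation}
The rank-one completion of the same data has $\kappa=1+(C_{12}/C_{11})^2$. This suggests the definitions
\begin{equation}\label{tau}
R(x,y)=\frac{(x+y)\sqrt{b(x)b(y)}}{|xb(x)-yb(y)|},\quad
\tau=\liminf_{x,y\to\infty}R(x,y).
\end{equation}
We set $R=0$ if $b(x)b(y)=0$, and otherwise $R=\infty$ if the denominator vanishes. Our main result states that no tensor and no hole is worse than this example.

\begin{theorem}\label{thm:main}
Let $\varphi$ be admissible.
\begin{itemize}
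\item[(i)] Suppose that $\kappa<1+\tau^2$. There is $c>0$, depending only on $\varphi$, $\kappa$ and $m$, such that for $0<\lambda<cs$,
\begin{equation}\label{radial}
\langle\cG,\cM-\cX\rangle>0
\end{equation}
for every feasible $\cM\ne\cX$ and every $\cG\in\partial F_\lambda(\cM)$. Consequently, $\cX$ is the unique global minimizer and the only KKT point of (\ref{model}).
\item[(ii)] In every flat example with $\kappa>1+\tau^2$, there are arbitrarily small $\lambda$ for which (\ref{model}) has a KKT point other than $\cX$.
\end{itemize}
\end{theorem}
Proof: See Appendix~\ref{app:main}.

Inequality (\ref{radial}) also excludes spurious stationary points when convex constraints satisfied by $\cX$ are added to (\ref{model}), such as a pixel range or a Hankel structure. The next result evaluates $\tau$ from the tail of the bias.

\begin{proposition}\label{prop:tau}
If $\psi$ is regularly varying with index $q\in(-1,1)$, then
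\begin{equation}\label{tauq}
\tau=\tau_q:=\inf_{z>0}\frac{\cosh z}{\sinh(|q|z)},
\end{equation}
where $\tau_0=\infty$.
\end{proposition}
Proof: See Appendix~\ref{app:prop}.

Note that $\tau_q=\tau_{-q}$. A bias that decays faster than $1/x$ is thus as harmful as one that decays more slowly by the same power. We now treat the three regularizers in (\ref{three}), using $x-1\le P(x)\le x$.

\subsection{Regularizer Generated by the $\ell_p$-Norm}
Here $\psi(y)\sim y^p$, so $\tau=\tau_p<\infty$ for $0<p<1$. For the TNN, $R(x,y)=(x+y)/|x-y|$, and hence $\tau=\tau_1=1$. Since $\tau_p$ increases as $p$ decreases, a smaller $p$ fills larger holes. No $p>0$ fills all of them.

\subsection{Regularizer Generated by the Welsch Function}
Here $b(2y)/b(y)\to0$, so $R(2y,y)\to0$ and $\tau=0$. The flat example therefore has spurious KKT points however small the hole is. The same holds for the Laplace function $1-e^{-y}$ and for every regularizer whose bias vanishes beyond some point. We do not claim that these KKT points attract a particular algorithm.

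\subsection{Regularizer Generated by the Cauchy Function}
Here $\psi(y)\to2$, so $\tau=\infty$. The range of $\lambda$ can be made explicit.

\begin{proposition}\label{prop:hoc}
For HOC, the conclusions of Theorem~\ref{thm:main}(i) hold whenever $\kappa<\infty$ and $\lambda<s/(16r\kappa^2)$.
\end{proposition}
Proof: See Appendix~\ref{app:prop}.

The following theorem identifies the regularizers that share this behavior, and shows that it requires a frame. We say that $\varphi$ \emph{completes} $(\cX,\Omega)$ if $\cX$ is the only KKT point of (\ref{model}) for all sufficiently small $\lambda$.

\begin{theorem}\label{thm:class}
Let $\varphi$ be admissible.
\begin{itemize}
\item[(i)] $\varphi$ completes every pair $(\cX,\Omega)$ with $\kappa<\infty$, in all dimensions, if and only if $\psi$ is slowly varying.
\item[(ii)] Let $\psi$ be slowly varying and let $\Omega$ be a staircase. If $\cX$ is the unique completion of $\cX_\Omega$ of minimum total rank, then $\varphi$ completes $(\cX,\Omega)$.
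\item[(iii)] Let $\psi$ be slowly varying and $\varphi$ unbounded, as for HOC. Let $\Omega$ be a tubal mask with $I=\emptyset$ or $J=\emptyset$. Then there is a tensor $\cX$ of total rank one with positive entries such that, for all small $\lambda$, (\ref{model}) has a local minimizer other than $\cX$.
\end{itemize}
\end{theorem}
Proof: See Appendix~\ref{app:class}.

A positive tensor of total rank one has $\kappa<\inf\emptyset=\infty$ as soon as $I$ and $J$ are nonempty. Hence HOC completes all such tensors from a tubal mask if and only if the mask has an intact row and an intact column.

Real data are only close to a low-rank tensor. For a rectangular hole, HOC is stable without any assumption on the rank or on a spectral gap.

\begin{theorem}\label{thm:stable}
Let the hole be rectangular, let $\cX$ have $\kappa<\infty$, and let $\|\cY-\cX\|\le\varepsilon$. For every $\lambda>0$, every KKT point $\cM$ of the HOC model with data $\cY_\Omega$ satisfies
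\begin{equation}
\|\cM-\cY\|\le\frac{\kappa(\varepsilon+3\lambda)^2}{2\lambda}.
\end{equation}
The bound equals $6\kappa\varepsilon$ at $\lambda=\varepsilon/3$. For the mask of the flat example and $\kappa_0=1/(1-\alpha)$, no estimator has worst-case error below $(\kappa_0-1)\varepsilon/2$ over all such $\cY$ with $\kappa\le\kappa_0$.
\end{theorem}
Proof: See Appendix~\ref{app:alg}.

\section{Algorithm Analysis}\label{sec:alg}

\subsection{The Iteration}
Let $\mathcal{D}_\lambda$ replace each singular value $\sigma$ by $\lambda P(\sigma/\lambda)$. Algorithm 3 of~\cite{WSZ} uses the penalties $\rho_k=\rho_0\mu^k$ with $\mu>1$, and the thresholds $\lambda_k=1/\rho_k$. After its slack variable is eliminated, it reads
\begin{equation}\label{admm}
\begin{aligned}
\cR_k&=\cY_\Omega+(\cM_k)_{\Omega^c}+\lambda_k(\cG_k)_\Omega,\\
\cM_{k+1}&=\mathcal{D}_{\lambda_k}(\cR_k),\\
\cG_{k+1}&=(\cR_k-\cM_{k+1})/\lambda_k .
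\end{aligned}
\end{equation}
Here $\cY_\Omega$ is the data, $\cG_k$ is the multiplier, $\cM_0=\cY_\Omega$ and $\cG_0=0$. By (\ref{subgrad}) and (\ref{bias}), $\cG_{k+1}\in\partial F_{\lambda_k}(\cM_{k+1})$.

\subsection{Convergence Analysis}
The objective changes with $k$, and the steps are summable. The iteration could therefore stop short of $\cX$ even when Theorem~\ref{thm:main}(i) applies. This does not happen if $\mu$ is close to one.

\begin{theorem}\label{thm:admm}
Let the hole be rectangular, let $\cX$ have $\kappa<\infty$, and let $\|\cY-\cX\|\le\varepsilon$. Given $h_0$, put $\omega=\max\{h_0,\rho_0\|\cY\|\}$.
\begin{itemize}
\item[(i)] For HOC, let $h_0=64\kappa$. If $1<\mu^2\le1+2/\omega^2$, then
\begin{equation}\label{rate}
\|\cM_{k+1}-\cY\|\le(\omega+4)\lambda_k
\end{equation}
for all $k$ with $\lambda_k\ge\varepsilon$. In particular, $\cM_k\to\cX$ linearly when $\varepsilon=0$.
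\item[(ii)] For HOP, let $\varepsilon=0$ and $\kappa<1+\tau_p^2$. Then the conclusion of (i) holds with some $h_0$ that depends only on $p$ and $\kappa$.
\item[(iii)] For HOP, let $\cY=\cX$ be a flat example with $\kappa>1+\tau_p^2$. For all sufficiently large $\rho_0$ and every $\mu>1$, the iterates stay bounded away from $\cX$.
\end{itemize}
\end{theorem}
Proof: See Appendix~\ref{app:alg}.

A hole of any shape becomes rectangular, with the same $\kappa$, if the observations outside the frame are discarded. The theorem does not cover the value $\mu=1.2$ used in the experiments of~\cite{WSZ}.

\subsection{Computational Complexity}
One iteration costs $O(n_1n_2n_3(\log n_3+\min\{n_1,n_2\}))$ operations~\cite{WSZ}. Consider HOC without noise, with $\rho_0=1/\|\cX\|$ and the largest $\mu$ allowed in Theorem~\ref{thm:admm}(i). Relative error $\delta\in(0,1)$ in the spectral norm is then reached after $O(\kappa^2\log(2\kappa/\delta))$ iterations. This count depends on the tensor and the mask only through $\kappa$.

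\section{Illustrative Results}\label{sec:ex}

Table~\ref{tab} lists the thresholds of the regularizers tested in~\cite{WSZ}. Its entries are evaluations of (\ref{tau}) and (\ref{tauq}), not simulation results. The last column is the critical side fraction $\tau^2/(1+\tau^2)$ of the hole in the flat example.

\begin{table}[htb]
\caption{Thresholds for the absence of spurious KKT points.}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
Regularizer & Bias decay & $\tau$ & $1+\tau^2$ & Side fraction\\
\hline
TNN & none & $1$ & $2$ & $0.5$\\
HOP, $p=0.6$ & $x^{-0.4}$ & $2.28$ & $6.2$ & $0.84$\\
HOP, $p=0.3$ & $x^{-0.7}$ & $4.92$ & $25.2$ & $0.96$\\
HOC & $x^{-1}$ & $\infty$ & $\infty$ & $1$\\
HOW & Gaussian & $0$ & $1$ & $0$\\
\hline
\end{tabular}
\end{table}

Next, let $\cX$ be the t-product of two Gaussian factors with inner dimension $r_0$. Almost surely, $\kappa<\infty$ as soon as $|I|,|J|\ge r_0$. A frame with $|I|=|J|=r_0$ contains $r_0(n_1+n_2-r_0)n_3$ entries, which is the number of degrees of freedom. By Theorem~\ref{thm:class}, HOC completes $\cX$ from these entries, and from any mask that contains them.

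\section{Conclusion}\label{sec:con}
For masks with a frame, we have determined the exact condition number up to which an admissible regularizer has no spurious KKT points at small thresholding parameters. Reducing the bias raises this number until the decay rate $1/x$ is reached, and reducing it further lowers the number again. Among the three regularizers of~\cite{WSZ}, the Cauchy-generated one is the only one that works for every spanning frame. For rectangular holes, its ADMM solver inherits this property when the penalty grows slowly. We give no positive result for masks without a frame. By Theorem~\ref{thm:class}(iii), such a result for the Cauchy-generated model must restrict the data or the starting point.

\appendices

\section{Two Lemmas}
Dividing the data by $\lambda$ reduces the model to $\lambda=1$. This replaces $s$ by $s/\lambda$ and leaves $\kappa$ unchanged.

Let $\kappa<\infty$. Let $S_I,S_J$ be the selection matrices with $U_I=S_I^TU$ and $V_J=S_J^TV$. Define
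\begin{align*}
\Pi_L&=UU_I^+S_I^T, & B&=\Id-\Pi_L,\\
\Pi_R&=S_J(V_J^+)^TV^T, & A&=\Id-\Pi_R .
\end{align*}
The matrices $\Pi_L,\Pi_R$ are nonzero idempotents, and $\|\Pi_L\|\|\Pi_R\|=\kappa$. A nonzero idempotent $\Pi$ satisfies $\|\Pi\|\ge1$ and $\|\Id-\Pi\|\le\|\Pi\|$~\cite{Szyld}. Hence $\|A\|$, $\|B\|$ and $\|A\|\|B\|$ are all at most $\kappa$.

Suppose that $H$ vanishes on the frame, that is, $S_I^TH=0$ and $HS_J=0$. Then $N=X+H$ satisfies
\begin{equation}\label{split}
\begin{gathered}
BN=NA=BNA=H,\\
\Pi_LN=N\Pi_R=\Pi_LN\Pi_R=X .
\end{gathered}
\end{equation}
Since $X=XX^+X$, it follows that
\begin{equation}\label{cur}
X=NQN,\qquad Q=\Pi_RX^+\Pi_L,\qquad\|Q\|\le\kappa/s .
\end{equation}
A \emph{triple} $(h,u,v)$ of $H$ is a term $huv^T$ of a fixed compact SVD of $H$.

\begin{lemma}\label{lem:moment}
Let $\lambda=1$ and $M=X+H+E$, where $H$ vanishes on the frame and $\|E\|\le\eta$. Let $G$ have the form (\ref{subgrad}). For a triple $(h,u,v)$ of $H$, put $c_i=\sigma_i(v_i^TAv)(u^TBu_i)/h$. Then
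\begin{gather}
\Big|\sum_ic_i-1\Big|\le\frac{\kappa\eta}{h},\label{m0}\\
\sum_i|c_i|\sigma_i\le\frac{(h+\kappa\eta)^2}{h},\qquad
\sum_i\frac{|c_i|}{\sigma_i}\le\frac{\kappa}{h},\label{m1}\\
\Big|h\,u^TGv-\sum_ic_i\psi(\sigma_i)\Big|\le2\kappa\eta+\frac{\kappa^2\eta^2}{h}.\label{m2}
\end{gather}
If $E=0$, then $\langle G,H\rangle=\sum_ib(\sigma_i)\,u_i^THv_i$, and
\begin{equation}\label{diag}
u_i^THv_i=\sum_{\text{triples}}\sigma_ic_i\ge\sigma_i\Big(1-\frac{\kappa\sigma_i}{s}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_ic_i=u^TBMAv/h=1+u^TBEAv/h$, which gives (\ref{m0}). By (\ref{split}),
\[
MAv=hu+EAv,\qquad M^TB^Tu=hv+E^TB^Tu .
\]
The Cauchy-Schwarz inequality bounds the two sums in (\ref{m1}) by $\|MAv\|\|M^TB^Tu\|/h$ and $\|Av\|\|B^Tu\|/h$, and (\ref{m1}) follows. Moreover,
\[
\sum_ic_i\psi(\sigma_i)=(MAv)^TG(M^TB^Tu)/h,
\]
which gives (\ref{m2}) because $\|G\|\le1$.

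Now let $E=0$. Then $\langle W,H\rangle=\langle W,MA\rangle=0$, and $\sigma_ic_i=h(u_i^Tu)(v^Tv_i)$. This proves the two equalities. By (\ref{cur}), $u_i^THv_i=\sigma_i-\sigma_i^2v_i^TQu_i$, which proves the inequality.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $t>0$. Let $x_i,\psi_i$ be finitely many positive numbers such that
\begin{equation}\label{pair}
t|\psi_i-\psi_j|<(x_i+x_j)\sqrt{\frac{\psi_i\psi_j}{x_ix_j}}\qquad\text{for all }i,j .
\end{equation}
Let $c_i$ be real numbers with $\sum_ic_i>0$ and
\begin{equation}\label{mom}
\Big(\sum_i|c_i|x_i\Big)\Big(\sum_i\frac{|c_i|}{x_i}\Big)\le(1+t^2)\Big(\sum_ic_i\Big)^2 .
\end{equation}
Then $\sum_ic_i\psi_i>0$.
\end{lemma}

\begin{proof}
Suppose not. Multiply the negative $c_i$ by a common factor in $(0,1]$ so that $\sum_ic_i\psi_i=0$. This preserves the hypotheses. Then normalize so that
\[
\sum_{c_i>0}c_i\psi_i=\sum_{c_j<0}|c_j|\psi_j=1 .
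\]
Draw a random pair $(i,j)$ with $c_i>0>c_j$, with probability $c_i\psi_i|c_j|\psi_j$. The sums $\sum c_i$, $\sum|c_i|x_i$ and $\sum|c_i|/x_i$ are the expectations of
\begin{gather*}
Z_0=\frac1{\psi_i}-\frac1{\psi_j},\qquad
Z_1=\frac{x_i}{\psi_i}+\frac{x_j}{\psi_j},\\
Z_2=\frac1{x_i\psi_i}+\frac1{x_j\psi_j},
\end{gather*}
respectively. Expanding the product and using (\ref{pair}), we obtain
\[
Z_1Z_2=Z_0^2+\frac{(x_i+x_j)^2}{x_ix_j\psi_i\psi_j}>(1+t^2)Z_0^2 .
\]
Therefore
\[
\mathbb{E}Z_1\,\mathbb{E}Z_2\ge\big(\mathbb{E}\sqrt{Z_1Z_2}\big)^2>(1+t^2)(\mathbb{E}Z_0)^2,
\]
which contradicts (\ref{mom}).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Part (i)}
Take $\lambda=1$ and $H=M-X\neq0$. We show that $\langle G,H\rangle>0$ when $s$ is large. Choose $t\ne1$ with $\sqrt{\kappa-1}<t<\tau$. Then $b>0$ everywhere, and there is $L>0$ such that $R(x,y)>t$ for all $x,y\ge L$. This is (\ref{pair}) for the values of $\psi$ on $[L,\infty)$. By Lemma~\ref{lem:moment} with $\eta=0$, each triple of $H$ satisfies
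\begin{equation}\label{exact}
\sum_ic_i=1,\quad\sum_i|c_i|\sigma_i\le h,\quad\sum_i\frac{|c_i|}{\sigma_i}\le\frac\kappa h .
\end{equation}

\emph{Case $t<1$.} Put $\tilde b(y)=b(\max\{y,L\})$. We check that $y\tilde b(y)$ satisfies (\ref{pair}) on all of $(0,\infty)$. This is clear for two points on the same side of $L$. For $y<L\le x$, consider
\[
t|xb(x)-yb(L)|-(x+y)\sqrt{b(x)b(L)} .
\]
This expression is convex in $y$. It is negative at $y=L$, and also at $y=0$ because $t<1$ and $b(x)\le b(L)$. So it is negative in between.

Apply Lemma~\ref{lem:pair} to each triple and sum over the triples. By (\ref{diag}), we get $\sum_i\tilde b(\sigma_i)u_i^THv_i>0$. The difference $b-\tilde b$ is nonnegative and vanishes beyond $L$. If $s\ge\kappa L$, then (\ref{diag}) gives $u_i^THv_i\ge0$ whenever $\sigma_i\le L$. Hence $\langle G,H\rangle>0$.

\emph{Case $t>1$.} For $K>1$ and $y\ge L$, let $z=\sqrt{b(Ky)/b(y)}\le1$. The inequality $R(Ky,y)>t$ gives $t(Kz^2-1)<K+1$, that is,
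\[
z^2<\frac{K+1+t}{tK}.
\]
The right side is less than one for large $K$. Replacing $K$ by a high power of itself, we can arrange that
\begin{equation}\label{K}
\begin{gathered}
b(Ky)\le\frac{b(y)}{8m\kappa}\quad\text{for all }y\ge L,\\
K\ge2\kappa,\qquad(1+t^2)(1-\kappa/K)^2\ge\kappa .
\end{gathered}
\end{equation}
Assume that $s\ge2\kappa LK^{2m}$. The matrices $M$ and $H$ have at most $2m$ nonzero singular values in total. So there is $\ell=LK^j$ with $0\le j\le2m$ such that none of them lies in $(\ell,K\ell)$. Call a nonzero singular value small if it is at most $\ell$, and large otherwise. Let $S$ be the sum of the small $\sigma_i$. By Lemma~\ref{lem:moment},
\begin{equation}\label{decomp}
\langle G,H\rangle=\sum_{\sigma_i\text{ small}}\!\!b(\sigma_i)u_i^THv_i+\sum_{\text{triples}}\ \sum_{\sigma_i\text{ large}}\!\!c_i\psi(\sigma_i).
\end{equation}
The first sum is at least $b(\ell)S/2$, by (\ref{diag}).

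Consider a triple with $h$ large. By (\ref{exact}), the sum of $|c_i|$ over the small $\sigma_i$ is at most $\ell\kappa/h\le\kappa/K$. The remaining $c_i$ therefore sum to at least $1-\kappa/K$. By (\ref{exact}) and (\ref{K}), they satisfy (\ref{mom}). Lemma~\ref{lem:pair} shows that this triple contributes a positive amount to the second sum in (\ref{decomp}).

Consider a triple with $h$ small. The sum of $|c_i|$ over the large $\sigma_i$ is at most $h/(K\ell)\le1/2$. So the sum over the small $\sigma_i$ is at least $1/2$. Thus $S>0$, and the last inequality in (\ref{exact}) gives $\kappa/h\ge1/(2S)$. The contribution of this triple is at most
\[
b(K\ell)\,h\le\frac{b(\ell)}{8m\kappa}\,2\kappa S=\frac{b(\ell)S}{4m}
\]
in absolute value.

There are at most $m$ triples. Hence the first sum and the small triples together contribute at least $b(\ell)S/4$. Since $H\neq0$, either there is a large triple or $S>0$. This proves (\ref{radial}).

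At a KKT point, $\langle\cG,\cM-\cX\rangle=0$ for some subgradient, so $\cM=\cX$. Lebourg's mean value theorem~\cite[Theorem 2.3.7]{Clarke} gives $F_\lambda(\cM)-F_\lambda(\cX)=\langle\cG,\cM-\cX\rangle$ for a subgradient $\cG$ at an interior point of the segment from $\cX$ to $\cM$. This is positive by (\ref{radial}). So $\cX$ is the unique global minimizer, and therefore a KKT point. \hfill$\square$

\subsection{Part (ii)}
Let $o_1,o_2\in\mathbb{R}^{nn_3}$ be the normalized indicator vectors of the rows of $X$ inside and outside the frame. We may assume that $I=J$. Put $O=[o_1,o_2]$, $t=\sqrt{\kappa-1}$ and $a=(1-\alpha)nn_3$. Then
\begin{equation}\label{flat}
X=O\begin{bmatrix}a&at\\at&at^2\end{bmatrix}O^T .
\end{equation}
For every $2\times2$ matrix $C$, the matrix $OCO^T$ is block circulant and has the same nonzero singular values as $C$. Its entries in the hole are determined by $C_{22}$, and its observed entries by the rest of $C$. A KKT point of the $2\times2$ problem thus lifts to a KKT point of (\ref{model}).

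If $b$ vanishes somewhere, then any nonsingular completion has zero gradient for small $\lambda$, and we are done. Let $b>0$. Since $t>\tau$, there are $x>y$ with $y$ arbitrarily large and $R(x,y)<t$. The function $1/R$ is continuous and vanishes for $x=y$. After increasing $y$, we may therefore assume that $R(x,y)=t$.

Take $C$ from (\ref{Ctheta}) with $\theta=\theta_0$. By (\ref{Centries}), $C_{12}=t|C_{11}|>0$. If $C_{11}<0$, negate the first row and the second column of $C$. This preserves the KKT property and the off-diagonal entries, and it makes $C_{11}$ positive. For $\lambda=a/C_{11}$, the matrix $\lambda C$ is then a KKT point of rank two for the data in (\ref{flat}).

It remains to show that $\lambda\to0$ as $y\to\infty$. If $\psi(x)\le\psi(y)/2$, then (\ref{Centries}) gives $|C_{11}|\ge y/4$. Otherwise,
\[
t|C_{11}|=C_{12}\ge\frac x2\sqrt{\frac{b(x)}{b(y)}}\ge\sqrt{\frac{xy}{8}} .
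\]
In both cases $|C_{11}|\to\infty$. \hfill$\square$

\section{Proofs of Propositions~\ref{prop:tau} and~\ref{prop:hoc}}\label{app:prop}

\subsection{Proposition~\ref{prop:tau}}
For $b>0$ and $x=e^{2z}y$ with $z\ge0$, definition (\ref{tau}) can be written as
\begin{equation}\label{hyp}
\frac1{R(x,y)}=\frac{\sinh\big|\tfrac12\ln(\psi(x)/\psi(y))\big|}{\cosh z}.
\end{equation}
Fixing $z$ and letting $y\to\infty$ gives $\tau\le\tau_q$. Conversely, Potter's bound~\cite[Theorem 1.5.6]{BGT} states that for every $\delta>0$, all large $y$ and all $z\ge0$,
\[
\big|\tfrac12\ln(\psi(x)/\psi(y))-qz\big|\le\delta(1+z).
\]
Hence $1/\tau\le\sup_{z\ge0}\sinh((|q|+\delta)z+\delta)/\cosh z$. Since $|q|<1$, this quotient converges uniformly in $z$ as $\delta\to0$. Thus $\tau\ge\tau_q$. \hfill$\square$

\subsection{Proposition~\ref{prop:hoc}}
Take $\lambda=1$. For HOC, with $y=P(x)$ and $x\ge1$, we have
\[
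b(y)=\frac{2x}{1+x^2}\ge\frac1x,\qquad 2-\psi(y)=\frac{2(1+3x^2)}{(1+x^2)^2}\le\frac6{1+x^2}.
\]
Since $y\le x\le y+1$, it follows that
\begin{equation}\label{hocscalar}
\frac y{1+y}\le\psi(y)\le2,\qquad 0\le y(2-\psi(y))\le3 .
\end{equation}
Every $G$ of the form (\ref{subgrad}) therefore satisfies
\begin{equation}\label{hocmatrix}
\|MG^T\|\le2,\quad\|G^TM\|\le2,\quad\|MG^TM-2M\|\le3 .
\end{equation}

Let $s>16r\kappa^2$ and $H=M-X\ne0$. Let $(h,u,v)$ be a triple with $h=\|H\|$. By (\ref{split}), $\sigma_r\ge s/\kappa$ and $\tr(QM)=r$. Put $Q'=Q+Avu^TB/h$. The identities (\ref{split}) give $Q'MQ'=Q'$ and $\tr(Q'M)=r+1$. So $Q'M$ is the identity on a subspace of dimension $r+1$, and
\begin{equation}\label{sr1}
1/\sigma_{r+1}\le\|Q'\|\le\kappa/s+\kappa/h .
\end{equation}

Suppose that $\sigma_{r+1}\ge1$. By (\ref{cur}) and (\ref{hocmatrix}),
\[
\langle G,X\rangle=\tr(QMG^TM)\le2r+3r\kappa/s .
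\]
By (\ref{hocscalar}), $\langle G,M\rangle=\sum_i\psi(\sigma_i)\ge2r-3r\kappa/s+1/2$. Hence $\langle G,H\rangle\ge1/2-6r\kappa/s>0$.

Suppose that $\sigma_{r+1}<1$. Then (\ref{sr1}) gives $h\le2\kappa\sigma_{r+1}$. In the sum $\langle G,H\rangle=\sum_ib(\sigma_i)u_i^THv_i$, each term with $i>r$ is at least $\sigma_i/4$, by (\ref{diag}) and (\ref{hocscalar}). Each term with $i\le r$ is at least $-2\kappa h/s$. Hence
\[
\langle G,H\rangle\ge\sigma_{r+1}\Big(\frac14-\frac{4r\kappa^2}{s}\Big)>0 .
\]
This proves (\ref{radial}), and the other conclusions follow as before. \hfill$\square$

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

(i) By Theorem~\ref{thm:main}, the stated property is equivalent to $\tau=\infty$. If $\psi$ is slowly varying, then $\tau=\infty$ by Proposition~\ref{prop:tau}. If $\tau=\infty$, then $b>0$, and (\ref{hyp}) with $z$ fixed shows that $\psi(e^{2z}y)/\psi(y)\to1$.

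(ii) It suffices to show that $\kappa<\infty$. The observed sets of the columns are nested, so some column is observed exactly on $I$. If $U_I$ has rank less than $r$, then the column space of $X$ contains a nonzero vector that vanishes on the rows of the frame. Fold this vector into a lateral slice and add it to that column of $\cX$. The observed entries do not change. The column space of $X$ is invariant under cyclic block shifts, so the total rank does not increase. This contradicts uniqueness. The observed sets of the rows are nested as well, so the same argument applies to $V_J$.

(iii) For a tubal mask, (\ref{model}) separates over the frequencies. We take all Fourier slices except the first to be zero, and so may assume that $n_3=1$. By symmetry, assume that no column is intact. Let $\Lambda$ be a minimal set of rows such that every column has a missing entry in $\Lambda$, and put $d=|\Lambda|$. Let $X$ have entries $1$ in these rows and $\delta\in(0,1)$ in all other rows.

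For a feasible $M$, let $M_\Lambda$ be its submatrix with rows in $\Lambda$, and define
\[
\Delta(M)=\min\Big\{\|w^TM_\Lambda\|:\ w\ge0,\ \textstyle\sum_iw_i=1\Big\}.
\]
This function is continuous, and $\Delta(X)\ge1$. If a vector $w$ in the simplex has $w_i=0$, then $\|w^TM_\Lambda\|\ge1$. Indeed, by minimality, some column is observed on all of $\Lambda\setminus\{i\}$, and $w^TM_\Lambda$ equals one in that column.

We claim that $\Delta(M)=1/2$ implies $\sigma_d\ge1/3$. Let $w$ attain the minimum. It lies in the relative interior of the simplex. Write a unit vector as $z=\beta w+z'$ with $\sum_iz_i'=0$. By optimality, $w^TM_\Lambda$ is orthogonal to $z'^TM_\Lambda$. If $z'\ne0$, the ray from $w$ in the direction $z'$ meets the boundary of the simplex within distance $\sqrt2$. This gives $\|z'^TM_\Lambda\|^2\ge\frac38\|z'\|^2$. Since $|\beta|+\|z'\|\ge1$, we obtain
\[
\|z^TM_\Lambda\|^2\ge\tfrac14(\beta^2+\|z'\|^2)\ge\tfrac18,
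\]
which proves the claim. Consequently,
\begin{equation}\label{barrier}
F_\lambda(M)/\lambda\ge d\,\varphi\big(1/(3\lambda)\big)\quad\text{if }\Delta(M)=1/2 .
\end{equation}

Obtain $M^0$ from $X$ by subtracting $d$ from one missing entry in $\Lambda$ in each column. The rows of $M^0_\Lambda$ sum to zero, so $\Delta(M^0)=0$ and $M^0_\Lambda$ has rank at most $d-1$. The other rows have rank at most one and norm at most $\delta\sqrt{n_1n_2}$. Hence, for a constant $D$ that depends only on the dimensions,
\begin{equation}\label{inside}
F_\lambda(M^0)/\lambda\le(d-1)\varphi(D/\lambda)+\varphi(D\delta/\lambda).
\end{equation}
The convergence $\psi(cy)/\psi(y)\to1$ is uniform for $c$ in compact subsets of $(0,\infty)$~\cite[Theorem 1.2.1]{BGT}. So for each $c>0$, as $\lambda\to0$,
\[
\varphi\Big(\frac c\lambda\Big)-\varphi\Big(\frac1\lambda\Big)=\int_1^c\psi\Big(\frac z\lambda\Big)\frac{dz}z=\psi\Big(\frac1\lambda\Big)(\ln c+o(1)).
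\]
The bound in (\ref{barrier}) thus exceeds that in (\ref{inside}) by
\[
\psi(1/\lambda)\big(\ln(1/\delta)-d\ln(3D)+o(1)\big).
\]
Fix $\delta<(3D)^{-d}$. Then this difference is positive for all small $\lambda$. Since $\varphi$ is unbounded, $F_\lambda$ attains its minimum on the closed set of feasible $M$ with $\Delta(M)\le1/2$. The minimizer has $\Delta<1/2$. It is therefore a local minimizer of (\ref{model}), and it differs from $X$. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:stable} and~\ref{thm:admm}}\label{app:alg}

We first sharpen Lemma~\ref{lem:moment} for HOC. In its setting, let $N=M-E=X+H$. Expanding the product and using (\ref{hocmatrix}) gives
\[
\|NG^TN-2N\|\le3+6\eta+\eta^2\le(\eta+3)^2 .
\]
By (\ref{split}), $HG^TH-2H=B(NG^TN-2N)A$. Hence every triple of $H$ satisfies
\begin{equation}\label{key}
|h^2\,u^TGv-2h|\le\kappa(\eta+3)^2 .
\end{equation}

\subsection{Theorem~\ref{thm:stable}}
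Divide all data by $\lambda$, and take $H=M-Y$, $E=Y-X$ and $\eta=\varepsilon/\lambda$. The hole is rectangular, so $uv^T$ is supported in it. Thus $u^TGv=0$ at a KKT point. By (\ref{key}), $h\le\kappa(\eta+3)^2/2$, which is the upper bound after rescaling.

For the lower bound, use the notation of (\ref{flat}) with $t^2=\kappa_0-1$, and let $a>0$ be arbitrary. Compare the matrix in (\ref{flat}) with the one whose $(2,2)$ entry is $a^2t^2/(a+\varepsilon)$. The two have the same observed entries. Adding $\varepsilon$ to the $(1,1)$ entry of the second gives a matrix of rank one with $\kappa\le\kappa_0$. So both are possible values of $Y$. Their distance tends to $t^2\varepsilon$ as $a\to\infty$, and any estimator errs by at least half of the distance on one of them. \hfill$\square$

\subsection{Theorem~\ref{thm:admm}, Parts (i) and (ii)}
Put $H_k=(M_k-Y)_{\Omega^c}$. The iteration (\ref{admm}) gives
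\begin{align}
H_k&=H_{k+1}+\lambda_k(G_{k+1})_{\Omega^c},\label{rec1}\\
(M_{k+1}-Y)_\Omega&=\lambda_k(G_k-G_{k+1})_\Omega .\label{rec2}
\end{align}
For a rectangular hole, $\|Z_{\Omega^c}\|\le\|Z\|$ and $\|Z_\Omega\|\le2\|Z\|$ for every $Z$. So the matrix in (\ref{rec2}) has norm at most $4\lambda_k$.

Let $\lambda_k\ge\varepsilon$ and divide by $\lambda_k$. We are then in the setting of Lemma~\ref{lem:moment}, with $M=M_{k+1}/\lambda_k$, $H=H_{k+1}/\lambda_k$, $G=G_{k+1}$ and $\eta=5$. We claim that every triple of $H$ satisfies
\begin{equation}\label{drift}
h\ge h_0\quad\Longrightarrow\quad u^TGv\ge1/h .
\end{equation}
For HOC, this follows from (\ref{key}) with $h_0=64\kappa$.

For HOP, all constants below depend only on $p$ and $\kappa$. Choose $t\in(0,\tau_p)$ and $\delta\in(0,1)$ with
\[
(1+\delta)(\kappa+\delta)<(1+t^2)(1-\delta)^2 .
\]
By (\ref{hyp}), the function $y^p$ satisfies (\ref{pair}) on $(0,\infty)$. Apply Lemma~\ref{lem:pair} to this function, using the points $\sigma_i$ with coefficients $c_i$ and one extra point $h$ with coefficient $-\delta$. By (\ref{m0}) and (\ref{m1}), its hypotheses hold for large $h$. It yields $\sum_ic_i\sigma_i^p>\delta h^p$.

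For $y=P(x)$ we have $\psi(y)=x^p-x^{2p-2}$, and hence $|\psi(y)-y^p|\le1$. Also, $\sum_i|c_i|=O(1)$ for $h\ge1$, by (\ref{m1}) and the Cauchy-Schwarz inequality. Now (\ref{m2}) gives $h\,u^TGv\ge\delta h^p-O(1)$, which proves (\ref{drift}) for a suitable $h_0$.

We show by induction that $\|H_k\|^2\le(\omega^2+2)\lambda_k^2$. This holds for $k=0$ because $\|H_0\|\le\|Y\|\le\omega\lambda_0$. Assume it for $k$, and suppose that $h=\|H_{k+1}\|/\lambda_k>\omega$. For the corresponding triple, $uv^T$ is supported in the hole. So (\ref{rec1}) and (\ref{drift}) give
\[
\|H_k\|/\lambda_k\ge u^TH_kv/\lambda_k\ge h+1/h>\sqrt{\omega^2+2},
\]
a contradiction. Therefore $\|H_{k+1}\|\le\omega\lambda_k$. Since $\omega^2\mu^2\le\omega^2+2$, the induction continues. Adding the bound for (\ref{rec2}) proves (\ref{rate}). \hfill$\square$

\subsection{Theorem~\ref{thm:admm}, Part (iii)}
Use the notation of (\ref{flat}), where now $t>\tau_p$. The iterates have the form $M_k=OC_kO^T$ and $G_k=O\Gamma_kO^T$ with $2\times2$ matrices $C_k,\Gamma_k$. By (\ref{rec1}) and (\ref{rec2}),
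\begin{equation}\label{rec3}
(C_{k+1})_{22}=(C_k)_{22}-\lambda_k(\Gamma_{k+1})_{22},\qquad(C_0)_{22}=0,
\end{equation}
and the other entries of $C_{k+1}$ are within $2\lambda_k$ of the data.

Consider (\ref{Ctheta}) for the pure power $b(y)=y^{p-1}$. Since $t>\tau_p$, we can choose $x>y$ with $R(x,y)<t$. At $\theta=\theta_0$, we have $C_{11}>0$ and $C_{12}/C_{11}<t$. As $\theta$ increases, $C_{11}$ reaches zero before $\theta=\pi/2$, while $C_{12}$ stays positive. So $C_{12}/C_{11}=t$ for some $\theta\in(\theta_0,\pi/2)$. At this angle, (\ref{G22}) is positive, $C_{22}>C_{11}>0$ and $\det C<0$. Rescale $C$ to obtain
\[
C^*=\begin{bmatrix}a&at\\at&d^*\end{bmatrix},\qquad 0<d^*<at^2 .
\]

For HOP, $b(y)\sim y^{p-1}$. Hence $\lambda^{p-1}$ times the matrix (\ref{subgrad}) converges to $C(C^TC)^{p/2-1}$ as $\lambda\to0$, uniformly for $C$ near $C^*$. So the $(2,2)$ entry of (\ref{subgrad}) is positive on a fixed neighborhood of $C^*$ for all small $\lambda$.

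Let $\lambda_0$ be small, and suppose that $(C_k)_{22}\le d^*<(C_{k+1})_{22}$ for some $k$. Every entry of $C_{k+1}$ is then within $2\lambda_0$ of that of $C^*$. Thus $(\Gamma_{k+1})_{22}>0$, which contradicts (\ref{rec3}). Hence $(C_k)_{22}\le d^*$ and $\|\cM_k-\cX\|\ge at^2-d^*$ for all $k$. \hfill$\square$

\end{document}
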